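\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Switching Between Conjugate Gradient Parameters in Interval-Valued Multiobjective Optimization:\\ An Exact Convergence Criterion and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conjugate gradient methods for interval-valued multiobjective problems that use a truncated Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) or Liu--Storey (LS) parameter at some iterations and the Fletcher--Reeves parameter at the others. We assume a bounded level set, Lipschitz $gH$-gradients, the standard Wolfe conditions and sufficient descent. Suppose that the iterations of the first kind are separated by nondecreasing gaps $p_1,p_2,\ldots$. We prove that the criticality measure has lower limit zero on every run if and only if $\sum_{i\le j}q^{j-i}p_j/p_i^2=\infty$ for every $q\in(0,1)$. Thus switching at the iterations $j^2$ or $j!$ is safe, while switching at the iterations $j^3$ or $2^j$ is not, although each formula converges on its own. After $r$ gaps, the smallest criticality measure is $O((\sum_{j\le r}1/p_j)^{-1/3})$. This order is attained, in sufficiently large dimension, if $p_1=1$ and $p_{j+1}\le\frac32p_j+1$. In particular, the truncated PRP, HS and LS methods have worst-case iteration complexity $\Theta(\eps^{-3})$, against $O(\eps^{-2})$ for steepest descent. We also give two sufficient conditions for convergence under arbitrary adaptive switching. All counterexamples have a single real-valued objective.
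\end{abstract}

\section{Introduction}
An \emph{interval-valued multiobjective optimization problem} (IVMOP) asks for a compromise among several objectives whose values are known only up to intervals. A nonlinear conjugate gradient method for such a problem moves along $d^k=v(x^k)+\beta_kd^{k-1}$, where $v(x)$ is the steepest descent direction. The norm $\|v(x)\|$ measures criticality, and global convergence means $\liminf_k\|v(x^k)\|=0$.

The usual parameters $\beta_k$ form two families. The Fletcher--Reeves (FR) and Dai--Yuan (DY) parameters keep the old direction after a short step. The Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Liu--Storey (LS) parameters discard it. This article examines when the two families can be alternated and how many iterations the resulting methods need.

\subsection{Literature Survey}
For one real-valued objective, Powell \cite{powell77} explained how FR can jam and how PRP restarts itself. He later showed that PRP can cycle \cite{powell84}. Al-Baali \cite{albaali} proved convergence of FR with inexact line searches. Gilbert and Nocedal \cite{gn} proved convergence of the truncated PRP and HS methods, and of all parameters with $|\beta_k|\le\beta_k^{FR}$ under a strong Wolfe search. The hybrid of \cite{gn} and those of Dai and Yuan \cite{dy} stay below the FR or DY value at every iteration. Dai \cite{dai} treated both families through a condition on the products of the $\beta_k$.

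Lucambio P\'erez and Prudente \cite{lp18} extended the methods to vector optimization, and Gon\c{c}alves et al.\ \cite{glp} studied the LS parameter there. The recent work \cite{lp26} returns to the vector FR and DY methods and proves, among other results, that the undamped DY method converges under the strong Wolfe conditions. For IVMOPs, Mondal and Ghosh \cite{mg} introduced steepest descent, and Mondal et al.\ \cite{mgll} analyzed the FR and DY family. Mondal, Ghosh, Peng and Zhao \cite{source} then proved global convergence of the truncated PRP, HS and LS methods under the Wolfe and sufficient descent conditions.

Less is known about iteration counts. Steepest descent needs $O(\eps^{-2})$ iterations on nonconvex problems, also with several objectives \cite{fvv}, and this order is sharp \cite{cgt}. The nonconvex bounds for conjugate gradient methods in \cite{royer,nka} rely on restart tests. The bounds in \cite{dasgupta} concern strongly convex functions with exact line searches.

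\subsection{Motivation and Work Done}
The article \cite{source} compares the two families numerically and proposes adaptive combinations of their parameters as a subject for further study. Its convergence theorem gives no rate, and it does not cover a run that takes parameters from both families. We address both points. Throughout, we assume a bounded level set, Lipschitz $gH$-gradients, the standard Wolfe conditions and sufficient descent.

Call an iteration a \emph{switching iteration} if it uses a truncated PRP, HS or LS parameter. The other iterations use the FR parameter. (The DY parameter may replace FR when only HS and LS are used.) Let $p_1,p_2,\ldots$ be the gaps between switching iterations. The contributions are the following.
\begin{enumerate}
\item[(i)] For nondecreasing gaps, every run on every problem converges globally if and only if
\begin{equation}\label{crit}
\sum_{j\ge1}\sum_{i=1}^{j}q^{j-i}\,\frac{p_j}{p_i^2}=\infty\qquad\text{for every }q\in(0,1).
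\end{equation}
If \eqref{crit} fails, there is a counterexample with one real-valued objective in a fixed dimension (Theorems \ref{thm:suff} and \ref{thm:div}).
\item[(ii)] For nondecreasing gaps, the smallest value of $\|v(x^k)\|$ during the first $r$ gaps is $O((\sum_{j\le r}1/p_j)^{-1/3})$. The order is attained, in a dimension that grows with $r$, if $p_1=1$ and $p_{j+1}\le\frac32p_j+1$ (Theorems \ref{thm:rate} and \ref{thm:lower}). The case $p_j\equiv1$ shows that the three methods of \cite{source} have worst-case complexity $\Theta(\eps^{-3})$.
\item[(iii)] Under arbitrary adaptive switching, let $J(k)$ count the switching iterations up to $k$. The run converges globally if $\sum_k(J(k)/k)^2=\infty$ or if $\liminf_kJ(k)/\log k=0$ (Theorem \ref{thm:adaptive}). Neither the threshold $\sqrt k$ nor the threshold $\log k$ can be improved (Remark \ref{rem:sharp}).
\end{enumerate}
So switching is safe when it is frequent or very rare, and it can fail in between. We know of no earlier result of the form (i) or (ii), even for one real-valued objective.

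The mechanism is as follows. A PRP-type iteration can lengthen the search direction, but only after a long step. A long direction turns slowly, and a bounded level set forces it to turn. FR iterations supply the turning at almost no decrease of the objective. Convergence fails when there are enough PRP-type iterations to lengthen the direction and enough FR iterations to turn it.

The comparison of path length with change of direction is due to Gilbert and Nocedal \cite{gn}, and we make it quantitative. Building an objective around a prescribed run goes back to \cite{powell84,cgt}. Mascarenhas \cite{masc} used Whitney's extension theorem for this purpose.

\subsection{Delineation}
Section \ref{sec:pre} fixes notation and states the results that we quote. Section \ref{sec:alg} describes the method. Section \ref{sec:conv} contains the upper bounds and the sufficient conditions for convergence. Section \ref{sec:ex} constructs the matching examples, and Section \ref{sec:end} concludes.

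\section{Preliminaries}\label{sec:pre}
The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean norm and inner product.

\subsection{Interval Analysis}
For compact intervals $X=[x_1,x_2]$ and $Y=[y_1,y_2]$, we write $X\preceq Y$ if $x_1\le y_1$ and $x_2\le y_2$. The norm of their generalized Hukuhara ($gH$) difference is
\[
\|X\ominus_{gH}Y\|=\max\{|x_1-y_1|,|x_2-y_2|\}.
\]
Let $G_i=[\underline G_i,\overline G_i]$ be an interval-valued function on $\R^n$ with continuously differentiable endpoints. Its $gH$-partial derivative $\partial_l^{gH}G_i(x)$ is the interval with endpoints $\partial_l\underline G_i(x)$ and $\partial_l\overline G_i(x)$. We identify the $gH$-gradient with the box
\[
Q_i(x):=\partial_1^{gH}G_i(x)\times\cdots\times\partial_n^{gH}G_i(x).
\]
This box is symmetric about $\nabla M_i(x)$, where $M_i:=\frac12(\underline G_i+\overline G_i)$.

\subsection{Interval-Valued Multiobjective Optimization Problem}
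We consider the IVMOP
\begin{equation}\label{prob}
\min_{x\in\R^n}\ (G_1(x),\ldots,G_m(x)).
\end{equation}
Put $Q(x):=\conv\bigcup_iQ_i(x)$ and
\[
\psi(x,d):=\max_{g\in Q(x)}\ip gd,\qquad v(x):=\operatorname*{argmin}_{d\in\R^n}\Big(\psi(x,d)+\tfrac12\|d\|^2\Big).
\]
The function $\psi(x,\cdot)$ is sublinear, and it is the function $\Psi\circ\Upsilon_x$ of \cite{source}. By the minimax theorem, $-v(x)$ is the point of least norm in $Q(x)$. Hence
\begin{equation}\label{vfacts}
-v(x)\in Q(x)\qquad\text{and}\qquad\psi(x,v(x))=-\|v(x)\|^2 .
\end{equation}
We call $x$ \emph{critical} if $v(x)=0$. A real-valued objective $f$ is the case $m=1$, $G_1=[f,f]$, in which $v=-\nabla f$.

We quote three classical results. The constant in the first does not depend on $n$.

\begin{lemma}[Whitney's extension theorem; see \cite{wells,alm}]\label{lem:ext}
Let $E\subseteq\R^n$, $f:E\to\R$ and $g:E\to\R^n$. Suppose that, for all $x,y\in E$,
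\[
\|g(x)-g(y)\|\le M\|x-y\|,\qquad|f(y)-f(x)-\ip{g(x)}{y-x}|\le M\|x-y\|^2 .
\]
Then there is $F\in C^1(\R^n)$ with $F=f$ and $\nabla F=g$ on $E$ such that $\nabla F$ is $CM$-Lipschitz, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Assouad \cite{assouad}]\label{lem:assouad}
There are $N\in\mathbb N$, $C_*\ge1$ and a map $\mathcal E:[0,1]\to\R^N$ such that $|s-t|^{1/2}\le\|\mathcal E(s)-\mathcal E(t)\|\le C_*|s-t|^{1/2}$ for all $s,t\in[0,1]$.
\end{lemma}

\begin{lemma}[Hardy's inequality]\label{lem:hardy}
If $z_0,\ldots,z_{K-1}\ge0$, then $\sum_{k=1}^K\big(\frac1k\sum_{i<k}z_i\big)^2\le4\sum_{i<K}z_i^2$.
\end{lemma}

\section{Nonlinear Conjugate Gradient Method with Switching}\label{sec:alg}
Fix $0<\rho<\sigma<1$ and $0<c\le1$. Write
\[
v^k:=v(x^k),\qquad a_k:=\|v^k\|^2,\qquad s_k:=-\psi(x^k,d^k).
\]
With $N_k:=\psi(x^{k-1},v^k)-\psi(x^k,v^k)$, the parameters of \cite{source,mgll} that we use are
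\begin{gather*}
\beta_k^{PRP}=\frac{N_k}{a_{k-1}},\qquad
\beta_k^{HS}=\frac{N_k}{s_{k-1}+\psi(x^k,d^{k-1})},\qquad
\beta_k^{LS}=\frac{N_k}{s_{k-1}},\\
\beta_k^{FR}=\frac{a_k}{a_{k-1}},\qquad
\beta_k^{DY}=\frac{a_k}{s_{k-1}+\psi(x^k,d^{k-1})}.
\end{gather*}

\medskip\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 1] (Initialization) Choose $x^0$ and one of the two modes below. Set $k=0$.
\item[Step 2] (Termination check) Compute $v^k$. Stop if $v^k=0$.
\item[Step 3] (Direction) Set $d^0=v^0$. For $k\ge1$, decide whether $k$ belongs to the \emph{switching set} $S$, and set $d^k=v^k+\beta_kd^{k-1}$, where $\beta_k\ge0$ obeys the following upper bound.
\begin{center}
\begin{tabular}{lcc}
\toprule
& $k\in S$ & $k\notin S$\\
\midrule
FR mode & $\max\{0,\beta_k^{PRP},\beta_k^{HS},\beta_k^{LS}\}$ & $\beta_k^{FR}$\\
DY mode & $\max\{0,\beta_k^{HS},\beta_k^{LS}\}$ & $\beta_k^{DY}$\\
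\bottomrule
\end{tabular}
\end{center}
\item[Step 4] (Step size) Find $t_k>0$ such that $x^{k+1}=x^k+t_kd^k$ satisfies the standard Wolfe conditions
\begin{gather}
G_i(x^{k+1})\preceq[\underline G_i(x^k)-\rho t_ks_k,\ \overline G_i(x^k)-\rho t_ks_k]\quad\text{for all }i,\label{armijo}\\
\psi(x^{k+1},d^k)\ge-\sigma s_k .\label{curv}
\end{gather}
Increase $k$ by one and return to Step 2.
\end{description}

\begin{definition}
A \emph{run} is a finite or infinite sequence generated by Algorithm 1 whose directions satisfy the sufficient descent condition
\begin{equation}\label{sd}
s_k\ge c\,a_k .
\end{equation}
An infinite run \emph{converges globally} if $\liminf_k\|v^k\|=0$.
\end{definition}

Condition \eqref{sd} is the one imposed in \cite{source}. It can always be met when the level set is bounded. Indeed, let $t_k$ be the first $t$ with $\psi(x^k+td^k,d^k)=-\sigma s_k$. Before this time both endpoints of each $G_i$ have slope at most $-\sigma s_k$, so \eqref{armijo} holds. Sublinearity then gives $s_{k+1}\ge a_{k+1}$ for every $\beta_{k+1}\ge0$.

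The set $S$ may depend on the run in any way. The truncated methods of \cite{source} correspond to $S=\{1,2,\ldots\}$. We write $S=\{k_1<k_2<\cdots\}$, put $k_0=0$, and define
\[
p_j:=k_j-k_{j-1},\qquad I_j:=\{k_{j-1},\ldots,k_j-1\},\qquad J(k):=|S\cap[1,k]| .
\]
We also put $\ell_k:=\|x^{k+1}-x^k\|$, $u^k:=d^k/\|d^k\|$ and $\eps_K:=\min_{k<K}\|v^k\|$.

\section{Convergence Analysis}\label{sec:conv}
The following two assumptions hold throughout this section.

\begin{assumption}\label{as:1}
The level set $\mathcal L_0:=\{x:G_i(x)\preceq G_i(x^0)\text{ for all }i\}$ has diameter at most $R<\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
For all $i$ and all $x,y\in\conv\mathcal L_0$,
\[
\sum_{l=1}^n\|\partial_l^{gH}G_i(x)\ominus_{gH}\partial_l^{gH}G_i(y)\|^2\le L^2\|x-y\|^2 .
\]
\end{assumption}

By \eqref{armijo}, every run stays in $\mathcal L_0$. Assumption \ref{as:2} implies that $\nabla M_i$ is $L$-Lipschitz on $\conv\mathcal L_0$ and that
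\begin{equation}\label{lip}
|\psi(x,d)-\psi(y,d)|\le L\|x-y\|\,\|d\|\qquad(x,y\in\mathcal L_0).
\end{equation}
The convex hull is first needed in Lemma \ref{lem:drift}. Theorem \ref{thm:rate} uses Lipschitz continuity only on $\mathcal L_0$, as in \cite{source}. Put $\Delta:=M_1(x^0)-\min_{\mathcal L_0}M_1$.

Let $\Phi_k:=a_k$ in FR mode and $\Phi_k:=s_k/c$ in DY mode. In both modes,
\begin{equation}\label{phi}
a_k\le\Phi_k\le s_k/c .
\end{equation}
Given a run $x^0,\ldots,x^K$ and $0<\eps\le\eps_K$, define, for $k<K$,
\[
D_k:=\frac{\eps\|d^k\|}{\Phi_k},\qquad h_k:=\frac{\beta_k\Phi_{k-1}}{\Phi_k}\ \ (k\ge1),\qquad\lambda_k:=\frac{L\ell_k}{(1-\sigma)c\,\eps},
\]
and put
\[
A:=\frac{LR}{(1-\sigma)c\,\eps},\qquad B:=\frac{L\Delta}{\rho(1-\sigma)c^2\eps^2}.
\]

\begin{lemma}\label{lem:basic}
The following statements hold for all indices below $K$.
\begin{enumerate}
\item[(i)] $D_0\le1$ and $1/D_k\le\lambda_k\le A$. In particular, $A\ge1$.
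\item[(ii)] If $k\ge1$ and $k\notin S$, then $h_k\le1$ and $D_k\le1+D_{k-1}$. If $k\in S$, then $h_k\le\lambda_{k-1}$ and $D_k\le2\lambda_{k-1}D_{k-1}$.
\item[(iii)] $\sum_{k<K}D_k^{-2}\le\sum_{k<K}\lambda_k/D_k\le B$.
\item[(iv)] If $\sum_{k<i\le l}2/D_i\le1$, then $\sum_{i=k}^l\lambda_i\le2A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{phi}, $\eps\|v^k\|/\Phi_k\le1$, which gives $D_0\le1$. By \eqref{curv} and \eqref{lip}, $(1-\sigma)s_k\le L\ell_k\|d^k\|$. Hence $\lambda_kD_k\ge s_k/(c\Phi_k)\ge1$. Finally, $\ell_k\le R$.

(ii) The triangle inequality gives $D_k\le1+h_kD_{k-1}$. Let $k\notin S$. In FR mode, $h_k\le1$ by definition. In DY mode, sublinearity and $0\le\beta_k\le\beta_k^{DY}$ give
\[
s_k\ge a_k-\beta_k\psi(x^k,d^{k-1})\ge\beta_ks_{k-1},
\]
so again $h_k\le1$.

Let $k\in S$. By \eqref{lip}, $N_k\le L\ell_{k-1}\|v^k\|$. By \eqref{curv} and \eqref{phi}, each denominator allowed in the chosen mode is at least $(1-\sigma)c\,\Phi_{k-1}$. Therefore
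\[
h_k\le\frac{L\ell_{k-1}\|v^k\|}{(1-\sigma)c\,\Phi_k}\le\lambda_{k-1}.
\]
Since $\lambda_{k-1}D_{k-1}\ge1$, we obtain $D_k\le2\lambda_{k-1}D_{k-1}$.

(iii) By \eqref{armijo} and \eqref{phi},
\[
M_1(x^k)-M_1(x^{k+1})\ge\frac{\rho\ell_ks_k}{\|d^k\|}\ge\frac{\rho(1-\sigma)c^2\eps^2}{L}\cdot\frac{\lambda_k}{D_k}.
\]
Sum over $k$ and use (i).

(iv) Since $d^i-v^i$ is a nonnegative multiple of $u^{i-1}$, we have
\[
\|u^i-u^{i-1}\|\le2\|v^i\|/\|d^i\|\le2/D_i .
\]
Thus $\|u^i-u^k\|\le1$ for $k\le i\le l$, that is, $\ip{u^i}{u^k}\ge\frac12$. It follows that $\frac12\sum_{i=k}^l\ell_i\le\ip{x^{l+1}-x^k}{u^k}\le R$.
\end{proof}

The next lemma bounds the number of switching iterations by the amount of turning that is available.

\begin{lemma}\label{lem:count}
For $1\le k\le K$, we have $J(k)\le13A\sum_{i<k}1/D_i$.
\end{lemma}

\begin{proof}
It suffices to treat $k=k_j$. Put $\Sigma:=\sum_{i<k_j}1/D_i$, so that $\Sigma\ge1$. We have $D_0\le1$ and $1\le2\lambda_{k_j-1}D_{k_j-1}$. Between these two indices we apply Lemma \ref{lem:basic}(ii), using $1+D\le De^{1/D}$ outside $S$. Taking logarithms and using $\log z\le z-1$, we get
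\begin{equation}\label{logs}
0\le\Sigma+\sum_{i=1}^j\log(2\lambda_{k_i-1})\le\Sigma+2\sum_{i<k_j}\lambda_i-j .
\end{equation}
Split $\{0,\ldots,k_j-1\}$ from left to right into maximal groups that satisfy the hypothesis of Lemma \ref{lem:basic}(iv). There are at most $1+2\Sigma$ groups. Hence $\sum_{i<k_j}\lambda_i\le2A(1+2\Sigma)\le6A\Sigma$. Now \eqref{logs} gives $j\le(12A+1)\Sigma\le13A\Sigma$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and consider a run $x^0,\ldots,x^K$.
\begin{enumerate}
\item[(i)] For every switching set,
\[
\eps_K^4\sum_{k=1}^K\Big(\frac{J(k)}k\Big)^2\le\frac{676\,L^3R^2\Delta}{\rho(1-\sigma)^3c^4}.
\]
\item[(ii)] If $K=k_r$ and $p_j\le P_j$ for $j\le r$, where $P_1\le\cdots\le P_r$, then
\[
\eps_K^3\sum_{j=1}^r\frac1{P_j}\le\frac{26\,L^2R\Delta}{\rho(1-\sigma)^2c^3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
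Take $\eps=\eps_K$. Lemmas \ref{lem:count}, \ref{lem:hardy} and \ref{lem:basic}(iii) give $\sum_{k\le K}(J(k)/k)^2\le4(13A)^2B$. This is (i).

For (ii), put
\[
z_j:=\max_{k\in I_j}\frac1{D_k},\qquad b_j:=\sum_{k\in I_j}\frac{\lambda_k}{D_k}.
\]
If $k,k+1\in I_j$, then $k+1\notin S$. Hence $1/D_k-1/D_{k+1}\le D_k^{-2}\le\lambda_k/D_k$. With $l=k_j-1$, this yields $z_j\le1/D_l+b_j-\lambda_l/D_l$. The inequality between arithmetic and geometric means gives $2/D_l\le2\lambda_l/D_l+1/(2\lambda_lD_l)$. Therefore
\[
2z_j\le2b_j+\frac1{2\lambda_lD_l}.
\]
By Lemma \ref{lem:basic}, the last term is at most $z_{j+1}$ if $j<r$, and at most $\frac12$ if $j=r$. Summing over $j$ and using $z_1\ge1$, we obtain $\sum_{j\le r}z_j\le2B$.

Lemma \ref{lem:count} gives $j\le13A\sum_{i\le j}P_iz_i$ for every $j\le r$. Multiply this by $1/P_j-1/P_{j+1}\ge0$, where $1/P_{r+1}:=0$, and sum over $j$. The result is
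\[
\sum_{j\le r}\frac1{P_j}\le13A\sum_{j\le r}z_j\le26AB,
\]
which is (ii).
\end{proof}

For $S=\{1,2,\ldots\}$, part (ii) is an $O(\eps^{-3})$ bound for the methods of \cite{source}, and it implies their convergence theorem. For steepest descent we have $D_k\le1$, and Lemma \ref{lem:basic}(iii) gives $K\le B=O(\eps^{-2})$.

To treat rare switching, we must show that iterations outside $S$ cannot lengthen the direction. Product estimates of the following kind are known for one real-valued objective \cite{dai}; for vector problems, compare \cite{lp26}. In the interval case we use the symmetry of the boxes $Q_i(x)$.

\begin{lemma}\label{lem:drift}
Consider an infinite run with $\|v^k\|\ge\eps>0$ for all $k$. There are $k'$ and $C_0\ge1$ such that
\[
D_l\le C_0D_k\prod_{k<i\le l}h_i\qquad\text{for all }l\ge k\ge k'.
\]
\end{lemma}

\begin{proof}
Put $\varsigma_k:=s_k/\|d^k\|$ and $\mu_k:=\max_i\ip{-\nabla M_i(x^k)}{u^k}$. If $g\in Q_i(x^k)$, then $2\nabla M_i(x^k)-g\in Q_i(x^k)$. This vector has a negative inner product with $u^k$, so $\ip{-g}{u^k}\le2\mu_k$. By \eqref{vfacts},
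\[
0<\varsigma_k\le\ip{v^k}{u^k}\le2\mu_k .
\]
Let $i$ attain the maximum in $\mu_k$. By \eqref{armijo} and the Lipschitz continuity of $\nabla M_i$,
\[
M_i(x^k)-M_i(x^{k+1})\ge\max\{\rho\ell_k\varsigma_k,\ \mu_k\ell_k-\tfrac L2\ell_k^2\}.
\]
If $\ell_k\ge\mu_k/L$, the first term is at least $\rho\mu_k\varsigma_k/L$. Otherwise the second term is at least $\mu_k\ell_k/2\ge(1-\sigma)\mu_k\varsigma_k/(2L)$, by \eqref{curv} and \eqref{lip}. Every $M_i$ decreases along the run and is bounded below on $\mathcal L_0$. Hence $\sum_k\mu_k\varsigma_k<\infty$.

Since $\varsigma_k\ge c\eps^2/\|d^k\|$, the positive numbers $e_k:=\ip{v^k}{d^k}/\|d^k\|^2\le2\mu_k\varsigma_k/(c\eps^2)$ are summable. Moreover,
\[
(1-2e_k)\|d^k\|^2\le\|d^k-v^k\|^2=\beta_k^2\|d^{k-1}\|^2 .
\]
Choose $k'$ such that $e_k\le\frac14$ for $k>k'$. Then $D_k\le(1-2e_k)^{-1/2}h_kD_{k-1}$ for these $k$. We may take $C_0=\prod_{k>k'}(1-2e_k)^{-1/2}$.
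\end{proof}

\begin{theorem}\label{thm:adaptive}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. An infinite run, with an arbitrary switching set, converges globally if
\[
\sum_{k\ge1}\Big(\frac{J(k)}k\Big)^2=\infty\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{J(k)}{\log k}=0 .
\]
\end{theorem}

\begin{proof}
Suppose that $\|v^k\|\ge\eps>0$ for all $k$. The series converges by Theorem \ref{thm:rate}(i). By Lemmas \ref{lem:basic} and \ref{lem:drift}, there is $C$ with $D_k\le CA^{J(k)}$ for all $k$. Since $J$ is nondecreasing,
\[
kA^{-2J(k)}\le C^2\sum_{i\le k}D_i^{-2}\le C^2B .
\]
This forces $A>1$ and $\liminf_kJ(k)/\log k\ge1/(2\log A)>0$.
\end{proof}

The case $S=\emptyset$ shows that the undamped FR and DY methods converge globally under our assumptions. We now prove that \eqref{crit} is sufficient.

\begin{theorem}\label{thm:suff}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold. If $S$ is infinite, its gaps are nondecreasing and \eqref{crit} holds, then every infinite run with switching set $S$ converges globally.
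\end{theorem}

\begin{proof}
Suppose that $\|v^k\|\ge\eps>0$ for all $k$, and put $Y_j:=D_{k_{j-1}}$. We first show that $Y_j=O(p_j)$.

Take $k'$ and $C_0$ from Lemma \ref{lem:drift}. Choose an integer $b\ge1$ with $C_0(2A/b)^b\le1$, and put $C_1:=2bC_0A^b$. Choose $j_1>b$ with $k_{j_1-b-1}\ge k'$.

Let $j\ge j_1$ and suppose that $Y_j>C_1p_j$. The set $I:=I_{j-b}\cup\cdots\cup I_{j-1}$ has at most $bp_j$ elements. Lemma \ref{lem:drift} gives $D_k\ge Y_j/(C_0A^b)$ for $k\in I$. Hence $\sum_{k\in I}2/D_k\le1$, and Lemma \ref{lem:basic}(iv) yields $\sum_{k\in I}\lambda_k\le2A$. By Lemma \ref{lem:drift} and the inequality between means,
\[
Y_j\le C_0Y_{j-b}\prod_{i=j-b}^{j-1}\lambda_{k_i-1}\le C_0\Big(\frac{2A}b\Big)^bY_{j-b}\le Y_{j-b}.
\]
Thus $Y_j\le\max\{C_1p_j,Y_{j-b}\}$ for all $j\ge j_1$. Since the gaps are nondecreasing, induction gives a constant $C_2$ with $Y_j\le C_2p_j$ for all $j$.

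Now let $j\ge j_1$ and $k\in I_j$. For $j_1\le i\le j$, Lemma \ref{lem:drift} gives $D_k\le C_0A^{j-i}Y_i$. Hence there is $C_3$ such that
\[
D_k\le C_3A^{j-i}p_i\qquad\text{for all }1\le i\le j,
\]
where the indices $i<j_1$ are covered by the bound for $i=j_1$. With $q=1/(2A^2)$, we obtain
\[
\sum_{i=1}^jq^{j-i}\frac{p_j}{p_i^2}\le2C_3^2\sum_{k\in I_j}D_k^{-2}.
\]
The right side is summable over $j$ by Lemma \ref{lem:basic}(iii). This contradicts \eqref{crit}.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
All examples have one real-valued objective, and they attain the bounds on $\beta_k$ in Step 3.

\begin{definition}
A sequence with $d^0=v^0$, $d^k=v^k+\beta_kd^{k-1}$ and $x^{k+1}=x^k+t_kd^k$, $t_k>0$, is a \emph{model run} for $f$ and $S$ if
\begin{enumerate}
\item[(i)] $s_k=a_k>0$, $\ \psi(x^{k+1},d^k)=0$ and $f(x^{k+1})=f(x^k)-t_ks_k$;
\item[(ii)] $\beta_k=\beta_k^{PRP}=\beta_k^{HS}=\beta_k^{LS}>0$ for $k\in S$, and $\beta_k=\beta_k^{FR}=\beta_k^{DY}$ for $k\notin S$.
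\end{enumerate}
\end{definition}

A model run is a run in both modes and for all $\rho$, $\sigma$ and $c$. It also satisfies the strong Wolfe conditions. Its steps are stationary points along the search line, but we do not claim that they are minimizers.

\subsection{From Polygons to Runs}
Consider a polygon with distinct vertices $x^0,x^1,\ldots$, edge lengths $\ell_k$ and unit edge directions $u^k$. For $k\ge1$, suppose that
\[
u^k=\cos\theta_k\,u^{k-1}+\sin\theta_k\,w^k,\qquad0<\theta_k<\pi/2,
\]
where $w^k$ is a unit vector orthogonal to $u^{k-1}$. Put $\theta_0=\pi/2$, $w^0=u^0$, $\gamma_0=1$ and $f_0=0$. Define
\begin{gather}
\gamma_k:=\gamma_{k-1}\big(\sin\theta_{k-1}\cot\theta_k+\mathbf 1_S(k)\ip{w^k}{w^{k-1}}\big),\qquad v^k:=\gamma_kw^k,\label{gam}\\
f_{k+1}:=f_k-\ip{v^k}{x^{k+1}-x^k}=f_k-\gamma_k\ell_k\sin\theta_k .\label{val}
\end{gather}

\begin{lemma}\label{lem:poly}
Let $M,R_0\ge1$. Suppose that, for all $k,l$ in an initial segment of the indices, $\gamma_k>0$, $\|x^k\|\le R_0$ and
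\begin{equation}\label{W}
\|v^k-v^l\|\le M\|x^k-x^l\|,\qquad|f_l-f_k+\ip{v^k}{x^l-x^k}|\le M\|x^k-x^l\|^2 .
\end{equation}
Then these points form a model run for $S$ and a function $f$ with $\nabla f(x^k)=-v^k$. The gradient of $f$ is $CM$-Lipschitz with an absolute constant $C$, and $\{f\le f(x^0)\}$ lies in the ball of radius $2R_0$ about the origin.
\end{lemma}

\begin{proof}
Lemma \ref{lem:ext} gives $F$ with $F(x^k)=f_k$ and $\nabla F(x^k)=-v^k$. On the ball of radius $2R_0$ we have $|F|=O(MR_0^2)$ and $\|\nabla F\|=O(MR_0)$. Fix a smooth function $\chi_0$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$, and put $\chi(x)=\chi_0(\|x\|^2/R_0^2)$. Then $f=\chi F+(1-\chi)M\|x\|^2$ has the same values and gradients at the points $x^k$, and it has the stated bounds.

Set $d^k:=(\gamma_k/\sin\theta_k)u^k$. Then $d^0=v^0$, $\ip{v^k}{d^k}=\gamma_k^2$ and $\ip{v^{k+1}}{d^k}=0$. Together with \eqref{val}, this proves (i). It also shows that all the denominators in Section \ref{sec:alg} equal $\gamma_{k-1}^2$. Finally, $d^k=v^k+\beta_kd^{k-1}$ with
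\[
\beta_k=\frac{\gamma_k}{\gamma_{k-1}}\sin\theta_{k-1}\cot\theta_k=\frac{\gamma_k^2-\mathbf 1_S(k)\ip{v^k}{v^{k-1}}}{\gamma_{k-1}^2},
\]
by \eqref{gam}. This number is positive, which proves (ii).
\end{proof}

We shall use two elementary facts.

\emph{Nearly straight paths.} For $k<l$, put $\ell(k,l):=\ell_k+\cdots+\ell_{l-1}$. Suppose that
\begin{equation}\label{chord}
\|v^{i+1}-v^i\|\le C\ell_i\quad(k\le i<l)\qquad\text{and}\qquad\ell(k,l)\le C\|x^l-x^k\| ,
\end{equation}
with $C\ge1$. Then \eqref{W} holds for $(k,l)$ and $(l,k)$ with $M=C^3$. Indeed, by \eqref{val}, the two remainders have the form $\pm\sum_i\ip{v-v^i}{x^{i+1}-x^i}$ with $v=v^k$ or $v=v^l$.

\emph{Rounding a corner.} Suppose that a polygon turns through an angle $\Theta$ at a vertex $y$. Inscribe a circular arc of radius $\varrho$ in this corner and divide it into $p$ equal parts. Draw the tangents at the $p+1$ division points, and replace $y$ by the $p$ intersections of consecutive tangents. The new vertices lie in the triangle spanned by $y$ and the two ends of the arc, hence within $\varrho\tan(\Theta/2)$ of $y$. Each has turning angle $\theta=\Theta/p$, and consecutive ones are $2\varrho\tan(\theta/2)$ apart. The vectors $w^k$ are the inward normals at the first $p$ division points, so they do not depend on $\varrho$. If $x^{k-1}$ and $x^k$ are new vertices and $k\notin S$, then \eqref{gam} gives
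\begin{equation}\label{arc}
\gamma_k=\gamma_{k-1}\cos\theta,\qquad\|v^k-v^{k-1}\|=\gamma_{k-1}\sin\theta\le\frac{\gamma_{k-1}}\varrho\,\ell_{k-1}.
\end{equation}

\subsection{Sharpness of the Rate}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let the gaps of $S$ satisfy $p_1=1$ and $p_j\le p_{j+1}\le\frac32p_j+1$. For all $L,R>0$ and $r\ge1$, there are a dimension $n$, a function $f:\R^n\to\R$ and a model run $x^0,\ldots,x^{k_r}$ for $f$ and $S$ such that Assumptions \ref{as:1} and \ref{as:2} hold, $\Delta\le LR^2/2$, and
\[
\min_{k\le k_r}\|\nabla f(x^k)\|\ge\kappa LR\Big(\sum_{j\le r}\frac1{p_j}\Big)^{-1/3}.
\]
\end{theorem}

\begin{proof}
Put $H:=\sum_{j\le r}1/p_j\ge1$ and $\Lambda:=\max\{\Lambda_0,H^{1/3}\}$, where $\Lambda_0$ is a large absolute constant. All implied constants in this proof are absolute.

\emph{Step 1: the polygon.} Define $Y(t)(\omega):=\Lambda e^{\mathrm i\omega t/\Lambda}$ in the space $L^2$ of the standard Gaussian measure, regarded as a real Hilbert space. Then
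\[
\ip{Y(s)}{Y(t)}=\Lambda^2e^{-(s-t)^2/(2\Lambda^2)},\qquad\|Y'\|=1,\qquad\|Y''\|=\frac{\sqrt3}\Lambda,\qquad\|Y'''\|=\frac{\sqrt{15}}{\Lambda^2}.
\]
In particular, for $s\ge t$,
\begin{equation}\label{Ysep}
\|Y(s)-Y(t)\|\asymp\min\{s-t,\Lambda\},\qquad\ip{Y(s)-Y(t)}{Y'(t)}\ge0 .
\end{equation}
Adjoin a unit vector $e$ orthogonal to this space. For $j\ge1$, put
\[
y_j:=Y(j)+(-1)^j\frac{\sqrt3}{4\Lambda}\,\xi_j\,e,\qquad\xi_j\in[0,3],\quad|\xi_{j+1}-\xi_j|\le\delta .
\]
The numbers $\xi_j$ and $\delta$ are chosen in Step 2. The edge from $y_j$ to $y_{j+1}$ has length $1+O(\Lambda^{-2})$. Its unit direction $U_j$ satisfies
\begin{equation}\label{turn}
U_j-U_{j-1}=\frac{\sqrt3}\Lambda\Big(\frac{Y''(j)}{\|Y''(j)\|}-(-1)^j\xi_je+O(\delta+\Lambda^{-1})\Big).
\end{equation}
So the turning angle $\Theta_j$ at $y_j$ is of order $1/\Lambda$, and $\Theta_{j-1}/\Theta_j=1+O(\delta+\Lambda^{-1})$.

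Put $x^0=y_1$. For $j\ge2$, round the corner $y_j$ into the $p_j$ points $x^k$, $k\in I_j$. Only the first of these indices belongs to $S$. Write $\Gamma_j:=\gamma_{k_{j-1}}$. By \eqref{arc}, $\gamma_k=\Gamma_j(1+O(\Lambda^{-2}))$ for $k\in I_j$. Also $\Gamma_2=\cot(\Theta_2/p_2)\asymp\Lambda$.

For $k\in I_j$, the vector $w^k$ is within $O(1/\Lambda)$ of the normalization of \eqref{turn}. Hence \eqref{gam} gives, for $j\ge3$,
\begin{equation}\label{ratio}
\frac{\Gamma_j}{\Gamma_{j-1}}=\frac{p_j}{p_{j-1}}+\frac{1-\xi_j^2}{1+\x_j^2}+O(\delta+\Lambda^{-1}).
\end{equation}

\emph{Step 2: keeping the gradients of order one.} Fix $\delta$ and require $\Lambda_0$ to be so large that the error in \eqref{ratio} is at most $\frac1{10}$. We have $1\le p_j/p_{j-1}\le\frac52$. Moreover, $p_j/p_{j-1}>\frac85$ forces $p_{j-1}<10$, so it happens for at most nine indices. Therefore the ratio \eqref{ratio} always lies in $[\frac1{10},4]$. It exceeds $1$ if $\xi_j=0$. It is at most $\frac9{10}$ if $\xi_j=3$, with at most nine exceptions.

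The number $\Gamma_j$ depends only on $\xi_1,\ldots,\xi_{j+1}$. We may therefore put $\xi_1=\xi_2=\xi_3=3$ and, for $j\ge2$,
\[
\xi_{j+2}:=\begin{cases}\min\{3,\xi_{j+1}+\delta\}&\text{if }\Gamma_j>1,\\ \max\{0,\xi_{j+1}-\delta\}&\text{if }\Gamma_j\le1.\end{cases}
\]
Let $j_0$ be the first index $j\ge2$ with $\Gamma_j\le1$. Up to $j_0$ the sequence decays geometrically, apart from the exceptions. Hence
\begin{equation}\label{warm}
j_0=O(\log\Lambda),\qquad\sum_{i=j}^{j_0}\Gamma_i=O(\Gamma_j)\quad(2\le j\le j_0).
\end{equation}
After $j_0$, each maximal stretch with $\Gamma_j>1$ starts at a value of at most $4$. Within $3/\delta+3$ indices $\xi_j$ reaches $3$, and from then on $\Gamma_j$ decreases, apart from the exceptions. Similarly, each stretch with $\Gamma_j\le1$ starts at a value of at least $\frac1{10}$ and increases after at most $3/\delta+3$ indices. Thus $\Gamma_j\asymp1$ for all $j\ge j_0$. In particular, all $\gamma_k$ are bounded below by an absolute positive constant.

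\emph{Step 3: lengths.} The vectors $v^k$ depend only on the edge directions, so we are free to change lengths. Put $\Gamma_1:=\Gamma_2$. Keep $y_j$ for $j\ge j_0$, and redefine $y_j:=y_{j+1}-\Gamma_jU_j$ for $j<j_0$, still with $x^0=y_1$. Round the corner $y_j$ with radius $\Gamma_j$.

Both edges at $y_j$ now have length of order $\Gamma_j$, and the points with index in $I_j$ lie within $O(\Gamma_j/\Lambda)$ of $y_j$. By \eqref{warm}, all $x^k$ and $v^k$ have norm $O(\Lambda)$. The bound $\|v^{k+1}-v^k\|=O(\ell_k)$ holds within a corner by \eqref{arc}. It holds between corners because there $\gamma_k+\gamma_{k+1}=O(\Gamma_j)$ and $\ell_k\asymp\Gamma_j$.

We claim that, for $k<l$,
\begin{equation}\label{sep}
\min\{\ell(k,l),\Lambda\}=O(\|x^k-x^l\|).
\end{equation}
This is clear within one corner. For different corners it suffices to prove the corresponding bound for $y_j$ and $y_{j'}$, $j<j'$, since rounding moves points by a fraction $O(1/\Lambda)$ of the adjacent edges. If $j\ge j_0$, the bound follows from \eqref{Ysep}.

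Let $j<j_0$, and let $\ell$ be the length of the polygon from $y_j$ to $y_{\min\{j',j_0\}}$. By \eqref{warm}, $\ip{U_i}{Y'(j_0)}\ge\frac12$ for $i<j_0$. With the second part of \eqref{Ysep}, this gives $\|y_{j'}-y_j\|\ge\ell/2$. If $j'>j_0$, it follows that $\|y_{j'}-y_{j_0}\|\le3\|y_{j'}-y_j\|$, and the first part of \eqref{Ysep} controls the rest of the path. This proves \eqref{sep}.

\emph{Step 4: the function.} By \eqref{val}, the first step lowers $f_k$ by $O(\Lambda)$. For $j\ge2$, the steps with index in $I_j$ lower it by $O(\Gamma_j^2/(\Lambda p_j))$ in total. Hence, for $k\le k_r$,
\[
|f_k|=O(\Lambda+H/\Lambda)=O(\Lambda^2).
\]
Now let $k<l\le k_r$. If $\ell(k,l)\le\Lambda$, then \eqref{chord} holds by \eqref{sep}. Otherwise $\|x^k-x^l\|\asymp\Lambda$, and \eqref{W} follows from the bounds on $v^k$ and $f_k$. So \eqref{W} holds with an absolute constant.

Apply Lemma \ref{lem:poly} in the finite-dimensional span of $x^0,\ldots,x^{k_r+1}$. We obtain a function $f$ whose gradient is $C_1$-Lipschitz and whose level set has diameter at most $C_2\Lambda$, with absolute $C_1$ and $C_2$. Replace $f(x)$ by $Lf(bx)/(C_1b^2)$ and $x^k$ by $x^k/b$, where $b=C_2\Lambda/R$. This preserves model runs and gives the constants $L$ and $R$. The gradients along the run are now at least an absolute multiple of $LR/\Lambda$, and $\Lambda\le\Lambda_0H^{1/3}$. Finally, $\Delta\le LR^2/2$ because the level set contains a minimizer of $f$.
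\end{proof}

\subsection{Necessity of the Criterion}
In a fixed dimension, an infinite bounded run must return close to earlier iterates, where the objective was larger. We separate the returns with Lemma \ref{lem:assouad}. The device is modeled on Whitney's function that is not constant on an arc of critical points \cite{whitney}.

\begin{theorem}\label{thm:div}
There is an absolute dimension $n$ with the following property. Let $S$ be infinite with nondecreasing gaps, and suppose that \eqref{crit} fails. Then there are a function $f:\R^n\to\R$ with a Lipschitz gradient and an infinite model run for $f$ and $S$ such that $\{f\le f(x^0)\}$ is bounded and $\inf_k\|\nabla f(x^k)\|>0$.
\end{theorem}

\begin{proof}
Let the series in \eqref{crit} converge for some $q\in(0,1)$.

\emph{Step 1: stages.} Put $\omega_j:=\min_{i\le j}q^{-(j-i)/2}p_i$. Then
\[
1\le\omega_j\le p_j,\qquad\omega_j\le\omega_{j+1}\le q^{-1/2}\omega_j,\qquad\sum_jp_j/\omega_j^2<\infty .
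\]
Split $I_j$ into $\lfloor p_j/\omega_j\rfloor$ consecutive \emph{stages} whose lengths differ by at most one. These lengths lie in $[\omega_j/2,3\omega_j]$. Number all stages consecutively, let $\nu_i$ be their lengths, and put $\eta_i:=\nu_{i+1}/\nu_i$ and $\bar\eta:=6q^{-1/2}$. Then
\[
\sum_i1/\nu_i<\infty\qquad\text{and}\qquad1/\bar\eta\le\eta_i\le\bar\eta .
\]
Only the first index of a stage can belong to $S$. If the first index of stage $i+1$ does not belong to $S$, then $|\eta_i-1|\le1/\nu_i$.

Put $T_i:=\sum_{l\ge i}1/\nu_l$. We treat the stages $i\ge i_0$, where $i_0$ is so large that $T_{i_0}\le1$ and all error terms below are small. In Steps 2 and 3, the implied constants depend only on $q$.

\emph{Step 2: the polygon.} Take $N$, $C_*$ and $\mathcal E$ from Lemma \ref{lem:assouad}, and work in $\R^3\times\R^N$. We call the first factor \emph{horizontal} and the second \emph{vertical}. Let $\bar y_i$ run periodically through the vertices of a square of side $\Lambda:=16C_*\bar\eta$ in the plane $e_3^\perp\subset\R^3$. Put $\bar U_i:=(\bar y_{i+1}-\bar y_i)/\Lambda$ and
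\[
y_i:=(\bar y_i,\mathcal E(T_i)),\qquad V_i(\tau):=e_3+\big(1-\bar\eta(\tau-3)\big)\bar U_{i+1},\qquad\tau_i:=3+\eta_i/\bar\eta\in[3,4].
\]
The horizontal vector $V_i:=V_i(\tau_i)=e_3+(1-\eta_i)\bar U_{i+1}$ is orthogonal to $y_{i+1}-y_i$. Between $y_i$ and $y_{i+1}$, insert the vertex
\[
z_i:=y_i+\frac{\tau_i}\Lambda(y_{i+1}-y_i)-\frac{\tau_i(\Lambda-\tau_i)}\Lambda\cdot\frac\pi{2\nu_i}\cdot\frac{V_i}{\|V_i\|^2}.
\]
Round each corner $y_i$ with radius $1$ into $\nu_i-1$ points. These points, followed by $z_i$, are the iterates of stage $i$.

Place the finitely many earlier iterates on a convex polygonal arc in the plane of the square, at vertical position $\mathcal E(T_{i_0})$. Let this arc turn in the same sense as the square, through a small total angle. Let its vertices stay at horizontal distance at least $1$ from the square, and let its last edge enter $y_{i_0}$ in the direction $\bar U_{i_0-1}$. Up to the first point of stage $i_0$, all inner products in \eqref{gam} are then nonnegative. So the corresponding $\gamma_k$ are positive.

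\emph{Step 3: the gradients.} Write $\delta_i:=1/\nu_i$. The unit directions of the two edges at $y_i$ have horizontal parts $\bar U_{i-1}+O(\delta_i)$ and $\bar U_i+O(\delta_i)$, and vertical parts $O(\delta_i^{1/2})$. Their inner product is therefore $O(\delta_i)$. Hence the turning angle at each point of the rounded corner is $\frac\pi2\delta_i(1+O(\delta_i))$. At the first of these points, $w^k$ has horizontal part $\bar U_i+O(\delta_i)$. Since $\|y_{i+1}-y_i\|=\Lambda(1+O(\delta_i))$, at the point $x^k=z_i$ we have
\[
\theta_k=\frac{\pi\delta_i}{2\|V_i\|}(1+O(\delta_i)),\qquad w^k=\frac{V_i}{\|V_i\|}+O(\delta_i).
\]

Let $\Gamma_i$ be the value of $\gamma_k$ at the first point of stage $i$. By \eqref{arc}, $\gamma_k=\Gamma_i(1+O(\delta_i))$ along the corner. By \eqref{gam}, $\gamma_k=\Gamma_i\|V_i\|(1+O(\delta_i))$ at $z_i$. If $k$ is the first index of stage $i+1$, the factor in \eqref{gam} equals
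\[
\frac{\eta_i+\mathbf 1_S(k)(1-\eta_i)}{\|V_i\|}+O(\delta_i)=\frac1{\|V_i\|}+O(\delta_i).
\]
For $k\notin S$, the last equality uses $|\eta_i-1|\le\delta_i$. Thus $\Gamma_{i+1}=\Gamma_i(1+O(\delta_i))$.

Fix $i_0$, and from now on let constants depend on the whole construction. Since $\sum_i\delta_i<\infty$, the numbers $\gamma_k$ are bounded above and bounded away from zero. By \eqref{val}, stage $i$ lowers $f_k$ by $O(\delta_i)$.

\emph{Step 4: verification of \eqref{W}.} All data are bounded, and each of the finitely many initial points has positive distance from the others. So we need only consider points $x^k,x^l$ in stages $i_0\le i\le i'$ with $\|x^k-x^l\|<\frac1{10}$. If $i=i'$, both lie on the same rounded corner, and \eqref{chord} holds by \eqref{arc}.

Let $i<i'$ and put $T:=T_i-T_{i'}$. Then $\delta_i,\delta_{i'}\le\bar\eta T$. The vertical part of any point of stage $i$ is within $4C_*(\bar\eta\delta_i)^{1/2}/\Lambda\le\sqrt T/4$ of $\mathcal E(T_i)$, and the same holds for $i'$. Lemma \ref{lem:assouad} therefore gives
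\begin{equation}\label{vert}
\|x^k-x^l\|\ge\sqrt T/2 .
\end{equation}
By Step 3, we also have
\begin{equation}\label{small}
|f_k-f_l|=O(T),\qquad|\Gamma_i-\Gamma_{i'}|=O(T).
\end{equation}

Consider eight sets in $\R^3$: the four quarter circles of radius $1$ inscribed in the corners of the square, and the four segments $\bar y_i+[3,4]\bar U_i$. They are at least $2$ apart. By Step 3, the horizontal part of each point of stage $i$ is within $O(\delta_i)$ of one of them. So $x^k$ and $x^l$ are attached to the same set.

On the $\frac12$-neighborhood of this set, define a smooth function $F$ of the horizontal part $\bar x$ as follows. For a quarter circle with center $o$, let $F$ be the distance from $\bar x$ to the line $o+\R e_3$, minus $1$. For a segment, let
\[
F:=-\ip{V_i(\tau)}{\bar x-\bar y_i},\qquad\text{where }\tau=\ip{\bar x-\bar y_i}{\bar U_i}.
\]
There are only eight such functions, and each vanishes on its set. By Step 3,
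\begin{equation}\label{local}
F(x^k)=O(\delta_i),\qquad v^k=-\Gamma_i\nabla F(x^k)+O(\delta_i^{1/2}),
\end{equation}
and likewise for $x^l$ with $i'$. From \eqref{small} and \eqref{local},
\[
\|v^k-v^l\|=O(\|x^k-x^l\|+\sqrt T).
\]
Taylor's formula for $F$ and \eqref{local} give, for $v=v^k$ and for $v=v^l$,
\[
|\ip v{x^l-x^k}|=O\big(T+\sqrt T\,\|x^k-x^l\|+\|x^k-x^l\|^2\big).
\]
With \eqref{vert} and \eqref{small}, these estimates prove \eqref{W}. Lemma \ref{lem:poly} now gives the required function, with $n=N+3$.
\end{proof}

\subsection{Consequences}
Call $S$ \emph{safe} if every infinite run with switching set $S$, on every problem \eqref{prob} that satisfies Assumptions \ref{as:1} and \ref{as:2}, converges globally.

\begin{corollary}\label{cor:iff}
Let $S$ be infinite with nondecreasing gaps. In either mode, and for all $\rho$, $\sigma$ and $c$, the set $S$ is safe if and only if \eqref{crit} holds. In particular:
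\begin{enumerate}
\item[(i)] if $\sup_jp_{j+1}/p_j<\infty$, then $S$ is safe if and only if $\sum_j1/p_j=\infty$;
\item[(ii)] if $\limsup_jp_j^{1/j}=\infty$, then $S$ is safe.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence combines Theorems \ref{thm:suff} and \ref{thm:div}. The terms of \eqref{crit} with $i=j$ sum to $\sum_j1/p_j$. If $p_{j+1}\le bp_j$ for all $j$ and $q=1/(2b)$, the whole series is at most $2\sum_i1/p_i$. This proves (i). For (ii), the terms with $i=1$ are unbounded for every $q$.
\end{proof}

\begin{remark}\label{rem:sharp}
The gaps $p_j=\lceil j^\alpha\rceil$ with $\alpha>1$ are unsafe and have $J(k)\asymp k^{1/(1+\alpha)}$. So the exponent $\frac12$ implicit in Theorem \ref{thm:adaptive} cannot be lowered. The gaps $p_j=b^j$ are unsafe for every integer $b\ge2$ and have $J(k)/\log k\to1/\log b$. So the value $0$ in that theorem cannot be replaced by any positive constant.
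\end{remark}

Fix $\rho,\sigma,c,L$ and $R$, and consider all problems with $\Delta\le LR^2$, in all dimensions. Table \ref{tab} lists the worst-case number of iterations needed to reach $\|v(x^k)\|\le\eps$, as $\eps\to0$. The first three rows follow from Theorems \ref{thm:rate}(ii) and \ref{thm:lower}. Indeed, for $p_j=\lceil j^\alpha\rceil$ we have $k_r\asymp r^{1+\alpha}$, while $\sum_{j\le r}1/p_j$ is of order $r^{1-\alpha}$ for $\alpha<1$ and $\log r$ for $\alpha=1$. The last two rows follow from Corollary \ref{cor:iff} and Theorem \ref{thm:adaptive}.

\begin{table}[ht]
\centering
\caption{Worst-case behavior of Algorithm 1}\label{tab}
\begin{tabular}{ll}
\toprule
Gaps between switching iterations & Number of iterations\\
\midrule
$p_j=1$ (truncated PRP, HS and LS methods) & $\Theta(\eps^{-3})$\\
$p_j=\lceil j^\alpha\rceil$, $0<\alpha<1$ & $\Theta(\eps^{-3(1+\alpha)/(1-\alpha)})$\\
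$p_j=j$ & $\exp(\Theta(\eps^{-3}))$\\
$p_j=\lceil j^\alpha\rceil$ with $\alpha>1$, or $p_j=b^j$ with $b\ge2$ & can be infinite\\
$p_j=j!$, or no switching & finite on every run\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Directions}\label{sec:end}
Under Assumptions \ref{as:1} and \ref{as:2}, the Wolfe conditions and sufficient descent, we have characterized the safe switching sets with nondecreasing gaps (Corollary \ref{cor:iff}). Alternating two globally convergent parameters can destroy convergence. An adaptive strategy avoids this if it uses the PRP family at least a constant multiple of $\sqrt k$ times in its first $k$ iterations, or only $o(\log k)$ times (Theorem \ref{thm:adaptive}). We have also shown that the truncated PRP, HS and LS methods need $\Theta(\eps^{-3})$ iterations in the worst case over all dimensions (Theorems \ref{thm:rate} and \ref{thm:lower}). The upper bounds hold for IVMOPs and the examples are scalar, so interval values and additional objectives change neither the criterion nor the exponents.

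Several questions remain. We have no exact criterion for gaps that are not monotone, and we do not claim that the exponent $4$ in Theorem \ref{thm:rate}(i) is sharp. The dimension in Theorem \ref{thm:lower} grows with the horizon. Finally, our examples use the freedom in the choice of a Wolfe step, and a particular line search routine may admit better bounds.

\noindent\textbf{Typographical correction.} In \eqref{ratio}, the second term on the right is $(1-\xi_j^2)/(1+\xi_j^2)$.

\end{document}
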